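# How Large Can the Perturbation Radius Be? Tight Generalization Bounds for Sharpness-Aware Minimization with Self-Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Lin proved that full-batch Sharpness-Aware Minimization (SAM) has generalization gap $\tilde O(1/n)$ on interpolating shallow networks. Their result needs the perturbation radius $\rho$ to be $O(T^{-2})$, where $T$ is the number of steps. We determine how far this condition can be relaxed.

Their proof uses three properties of the loss: smoothness, a self-bounded gradient, and self-bounded weak convexity. Consider all losses with these properties that reach training loss $\varepsilon$ within distance $\gamma^{-1}\log(1/\varepsilon)$ of the initialization. We show that the worst-case population loss after $T=n$ steps is of order
$$\frac{\log^2 n}{\gamma^2 n}\exp\Big(\Theta\big(\sqrt{\rho\log n}/\gamma\big)\Big),$$
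until it reaches a constant. For fixed small $\gamma$, the rate $\tilde O(1/n)$ therefore survives up to $\rho\asymp(\log\log n)^2/\log n$ and no further. The hard instance is convex, has dimension $O(n\log n)$, and works for every training set.

For wide tanh networks with the logistic loss, we find a sharp threshold. Realizability forces the gap to vanish when $\rho\le(1-\delta)\log n$. At $\rho=(1+\delta)\log n$, SAM can turn an accurate initialization into a network that fits the sample and misclassifies a constant fraction of the population.

## 1 Introduction

SAM [2] replaces the gradient at the current iterate by the gradient at a point a distance $\rho$ uphill. The radius $\rho$ is all that separates it from gradient descent (GD), and in practice it is held constant.

Sun and Lin [1] studied SAM on shallow networks that can reach training loss $1/T$ within distance $g$ of their initialization. They bounded the expected generalization gap by $O(g^2/n+1/T)$, matching the bound known for GD [3]. With a constant step size, their theorem requires $\rho=O(T^{-2})$. On general smooth convex problems some polynomial decay is necessary: Schliserman, Vansover-Hager and Koren [4] showed that SAM can overfit once $\rho\gtrsim T^{-1/2}$. Their losses are not self-bounded, so their example does not apply to the setting of [1].

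We answer two questions. The first is how far one can go with the properties of the loss landscape on which the proofs of [1] rest. Suppose that a point at distance $g$ has training loss $e^{-\lambda}g^2/(\eta T)$, where $\eta$ is the step size. We prove that, in the worst case, SAM multiplies the GD rate by
$$\exp\big(\Theta(g\sqrt{\rho/\lambda})\big).$$
The radius can thus be raised from $T^{-2}$ to $\lambda/g^2$ at no cost, and every radius of larger order has a cost.

The second question is how far one can go for the networks themselves, by any method. We show that the critical radius for wide tanh networks is $(1+o(1))\log n$. The example above this threshold satisfies every hypothesis of [1, Theorem 3.2] except the one on $\rho$, and it exists already at width $\log^4 n$.

Both lower bounds use the same mechanism. SAM bounces across a narrow valley, and the normalization places its perturbed point high on the valley wall. The wall is tilted, so SAM drifts along the valley in a direction that GD does not take. The upper bound shows that the first construction has the largest possible drift, up to a constant factor.

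Section 2 gives the setting. Sections 3 and 4 state the results for landscapes and for networks. Section 5 explains the proofs, Section 6 compares with earlier work, and Section 7 lists what remains open. The appendices complete the proofs.

**Related works.** Earlier lower bounds, and the ideas we borrow from them, are discussed in Section 6.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for a standard basis vector, and $(u)_+=\max\{u,0\}$. The logistic loss is $f(u)=\log(1+e^{-u})$. Throughout, $n\ge2$.

## 2 Preliminary

A training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$, and
$$F_S(w)=\frac1n\sum_{i=1}^nF(w;z_i),\qquad F_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}F(w;z).$$
Starting from a fixed $w_1$, full-batch SAM iterates
$$v_t=\frac{\nabla F_S(w_t)}{\|\nabla F_S(w_t)\|},\qquad \tilde w_t=w_t+\rho v_t,\qquad w_{t+1}=w_t-\eta\nabla F_S(\tilde w_t),$$
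with $v_t=0$ if the gradient vanishes. Stochastic SAM uses $F(\cdot;z_{i_t})$ in place of $F_S$, with independent uniform indices $i_t\in[n]$. SAM means the full-batch method unless stated otherwise.

**Assumption 1 (Self-bounded landscape).** For some $\kappa\in[0,1]$, each $F=F(\cdot;z)$ is positive and twice continuously differentiable, and at every point
$$\|\nabla F\|\le\min\{1,F\},\qquad -\kappa\min\{1,F\}\,I\preceq\nabla^2F\preceq(1+\kappa)I .$$

This is the conclusion of [1, Lemma 5.2], with the constant $C_1$ there scaled to one and $\kappa=C_2/\sqrt m$ at width $m$. The proofs of [1, Theorems 3.1 and 3.2] use no other property of the architecture. Our network example is
$$F(w;(x,y))=f(y\Phi(w,x)),\qquad \Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\tanh\langle w^{(j)},x\rangle, \tag{2.1}$$
with fixed $a_j\in\{\pm1\}$, labels $y\in\{\pm1\}$ and $\|x\|\le1$. Here $\|\nabla_w\Phi\|\le1$ and $\|\nabla_w^2\Phi\|\le1/\sqrt m$, so Assumption 1 holds with $\kappa=1/\sqrt m$.

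**Assumption 2 (Realizability).** For given $2\le\lambda\le g/3$, every training set admits a point $\bar w$ with
$$\|\bar w-w_1\|\le g,\qquad F_S(\bar w)\le e^{-\lambda}\frac{g^2}{\eta T}.$$

The reference point of [1, Theorem 3.2] corresponds to $\lambda=\log8$. The separable examples in [1, Propositions 2.1 and 2.2] motivate a stronger condition.

**Assumption 3 (Logarithmic realizability).** For every $\varepsilon\in(0,1)$, every training set admits a point with $F_S\le\varepsilon$ within distance $\gamma^{-1}\log(1/\varepsilon)$ of $w_1$.

## 3 Generalization Bounds of SAM for Self-Bounded Landscapes

Our main result is the following lower bound.

**Theorem 3.1.** Let $0<\eta\le1/6$, $\lambda\ge2$, $g\ge6\lambda/\eta$, $T\ge\max\{g^2/\eta,\,8\log_2(n^3g)\}$ and $g^2/(\eta T)\le\rho\le\lambda/2$. In dimension $O(n\log(ng))$ there are convex losses satisfying Assumption 1 with $\kappa=0$, a distribution $\mathcal D$ and an initialization $w_1$ with the following properties.

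1. $F(w_1;z)\le g^2/(\eta T)$ for all $z$. For each $\mu\ge0$, some point at distance $\frac g2(1+\mu/\lambda)$ from $w_1$ has loss at most $e^{-\mu}g^2/(\eta T)$ on all $z$. In particular, Assumption 2 holds.
2. For every training set of size $n$, SAM satisfies
$$F_S(w_T)\le\frac{g^2}{\eta T},\qquad F_{\mathcal D}(w_T)\ge\frac16\log\left(1+\frac{g^2}{144\,\eta T}\exp\Big(\frac g{96}\sqrt{\rho/\lambda}\Big)\right).$$

The next theorem shows that the exponent is optimal up to a constant factor, even for nonconvex losses. Its condition on $\kappa$ is the width condition $m\ge32^2C_2^2g^4$ of [1].

**Theorem 3.2.** Let Assumptions 1 and 2 hold with $\kappa\le1/(32g^2)$. If $0<\eta\le1/6$ and $0\le\rho\le\lambda/2$, then
$$\mathbb E F_{\mathcal D}(w_T)\le\left(\frac{4g^2}{\eta T}+\frac{12g^2}{n}\right)\exp\Big(11g\sqrt{\rho/\lambda}\Big).$$

Fix $\eta$, and take $T=\Theta(n)$, a polylogarithmic $g\ge6\lambda/\eta$, and $\rho\le\lambda/2$. The two theorems show that the gap bound $O(g^2/n)$ holds throughout the class **if and only if $\rho=O(\lambda/g^2)$**. Under the hypothesis of [1, Theorem 3.2], the largest admissible radius is therefore $\Theta(g^{-2})$.

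We next specialize to logarithmic realizability.

**Corollary 3.3.** Fix $\eta\in(0,1/6]$. Let $T=n$ be sufficiently large, $n^{-1/10}\le\gamma\le\eta/25$ and $n^{-1/2}\le\rho\le\frac14\log n$. Let $\mathcal R$ be the supremum of $\mathbb EF_{\mathcal D}(w_T)$ over all problems satisfying Assumptions 1 and 3 with $\kappa\le\gamma^2/(72\log^2n)$. There are $c,C>0$, depending only on $\eta$, such that
$$c\min\left\{1,\ \frac{\log^2n}{\gamma^2n}e^{c\sqrt{\rho\log n}/\gamma}\right\}\le\mathcal R\le C\,\frac{\log^2n}{\gamma^2n}e^{C\sqrt{\rho\log n}/\gamma}.$$

*Proof.* Put $\lambda=\frac12\log n$. Assumption 3 at $\varepsilon=n^{-3/2}$ gives Assumption 2 with $g=3\lambda/\gamma$, and Theorem 3.2 gives the upper bound.

For the lower bound, apply Theorem 3.1 with $g=2\lambda/\gamma$, so that $g^2/(\eta T)\le e^{-\lambda}$ for large $n$. Assumption 3 then holds for $\varepsilon\ge e^{-\lambda}$ at $w_1$ itself. For $\varepsilon=e^{-\lambda-\mu}$, part 1 of the theorem supplies a point at distance $(\lambda+\mu)/\gamma$. ∎

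For fixed $\gamma$, the corollary gives the following regimes within its range of $\rho$.

| Radius $\rho$ | Worst-case population loss |
|---|---|
| $O(1/\log n)$ | $\Theta(\log^2n/n)$ |
| $O((\log\log n)^2/\log n)$, and no larger order | $\tilde O(1/n)$ |
| $\Theta(1)$ | $n^{-1}e^{\Theta(\sqrt{\log n})}$ |
| at least $4608\,\gamma^2\log n$ | $\Omega(1)$ |

If instead $\gamma=1/\log n$, GD still has population loss $\tilde O(1/n)$, while SAM can have a constant gap at a radius of order $1/\log n$.

The exponential factor comes from reusing the sample. It is absent for stochastic SAM within half an epoch, even with a constant step size.

**Proposition 3.4.** Assume the conditions of Theorem 3.2, with the loss bound in Assumption 2 holding for each training example. If $T\le n/2$, stochastic SAM satisfies $\frac1T\sum_{t=1}^T\mathbb EF_{\mathcal D}(w_t)\le16g^2/(\eta T)$.

## 4 The Critical Radius for Shallow Neural Networks

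Theorem 3.1 limits every argument based on Assumption 1. A wide network has more structure, because it is almost linear near its initialization. The next theorem locates the radius at which this structure stops protecting SAM.

**Theorem 4.1.** Fix $\eta\in(0,1/6]$, $\delta\in(0,1)$ and an integer $Q\ge1$. Run SAM on the network (2.1) with $T=Qn$, where $n$ is sufficiently large.

1. Let $\rho\le(1-\delta)\log n$ and $m\ge n^2$. Suppose every training set admits a point with $F_S\le1/T$ within distance $n^{(1-\delta)/2}$ of $w_1$. Then
$$\mathbb E[F_{\mathcal D}(w_T)-F_S(w_T)]\le O(n^{-\delta/2}).$$
2. Let $\rho=(1+\delta)\log n$ and $m\ge\log^4n$. There are $\mathcal D$ and $w_1$ such that $F(w_1;z)\le1/T$ on the support of $\mathcal D$, and
$$\mathbb E[F_{\mathcal D}(w_T)-F_S(w_T)]\ge\eta\delta^2/600.$$
If $Q\ge48/(\eta\delta)$, then with probability $1-O(n^{-2})$ the network $w_T$ has zero training error and test error at least $\delta/17$.

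In part 2 there is also a point at distance $2$ from $w_1$ with loss at most $1/T$ on the whole support. Hence all hypotheses of [1, Theorem 3.2] hold except the one on $\rho$. On the same problem, GD has expected population loss $O(1/n)$, by Theorem 3.2 with $\rho=0$, $g=6$ and $\lambda=2$.

## 5 Proof Strategy and Discussion

### 5.1 Properties of Self-Bounded Landscapes

The inequalities in Assumption 1 pass to $F_S$ and to $F_{S^{(i)}}=\frac1n\sum_{j\ne i}F(\cdot;z_j)$. In this subsection $F$ is any function satisfying them, and $\eta\le1/6$. The gradient bound implies that $\log F$ is $1$-Lipschitz, as observed in [5]:
$$F(w')\le e^{\|w'-w\|}F(w). \tag{5.1}$$

The first lemma collects facts from [3] that are also used in [1].

**Lemma 5.1.** If $2\kappa\|w-w'\|^2\le1$, then
$$\langle\nabla F(w),w-w'\rangle\ge\tfrac23F(w)-\tfrac43F(w'), \tag{5.2}$$
$$\|w-\eta\nabla F(w)-w'+\eta\nabla F(w')\|\le\Big(1+\tfrac43\eta\kappa\big(F(w)+F(w')\big)\Big)\|w-w'\|. \tag{5.3}$$

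By (5.1), a point with very small loss is the center of a large ball of points with small loss. We may therefore move the reference point at every step. One displacement cancels the SAM perturbation, and a second one produces the gradient-norm term in the next lemma.

**Lemma 5.2.** Let $\theta\ge0$ and $2\kappa(\|w_t-\bar w\|+\theta)^2\le1$. A SAM step on $F$ satisfies
$$\|w_{t+1}-\bar w\|^2\le\|w_t-\bar w\|^2-\eta F(\tilde w_t)-2\eta\theta\|\nabla F(\tilde w_t)\|+\tfrac83\eta e^{\rho+\theta}F(\bar w).$$

### 5.2 Proof of Theorem 3.2

We bound the length of the SAM path, compare SAM with GD on the same sample, and use the stability of GD. Let $u_t$ be the GD iterates on $F_S$ with $u_1=w_1$. The next three statements assume the conditions of Theorem 3.2. They are proved in Appendix A, together with the two lemmas above.

**Proposition 5.3 (Convergence bounds).** For $t\le T+1$ we have $\|w_t-\bar w\|^2\le\frac{11}3g^2$. Moreover,
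$$\eta\sum_{t=1}^TF_S(\tilde w_t)\le4g^2,\qquad \eta\sum_{t=1}^T\|\nabla F_S(\tilde w_t)\|\le\frac{4g^2}\lambda.$$
The same holds if each step uses its own function in place of $F_S$, provided each satisfies Assumption 1 and the loss bound at $\bar w$.

**Proposition 5.4 (Comparison with GD).** For every training set, $\|w_T-u_T\|\le11g\sqrt{\rho/\lambda}$.

**Lemma 5.5 (cf. [3, 5]).** $\mathbb EF_{\mathcal D}(u_T)\le4g^2/(\eta T)+12g^2/n$.

By (5.1) and Proposition 5.4, $F_{\mathcal D}(w_T)\le\exp(11g\sqrt{\rho/\lambda})\,F_{\mathcal D}(u_T)$ for every training set. Taking expectations and applying Lemma 5.5 proves Theorem 3.2. ∎

### 5.3 The Hard Instances

The instance of Theorem 3.1 must attain Proposition 5.4, and it must do so in a direction that harms unseen examples. SAM passes through three phases on it.

1. The first perturbed point records the empirical distribution $p$ of the sample.
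2. For $O(\log(ng))$ steps, the normalization doubles the separation between the oscillating coordinates of different $p$. At the end they point in nearly orthogonal directions $c_p$.
3. SAM enters a two-cycle, in which it travels a length $\Lambda\asymp g^2/\lambda$. A wall with tilt $\alpha$ converts this length into a drift $\alpha\Lambda$ along $c_p$.

The perturbed point stays on the wall as long as $\alpha^2\Lambda\lesssim\rho$. This permits a drift of order $\sqrt{\rho\Lambda}\asymp g\sqrt{\rho/\lambda}$. The loss of every unseen example grows exponentially along $c_p$, while the training losses stay small. Appendix B computes the trajectory exactly.

The network example in Appendix C has three types of data. The first stabilizes the two-cycle, and the second drives the drift. The third type is harmed by the drift, but its training examples are memorized at the same time.

## 6 Related works

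### 6.1 Sharpness-Aware Minimization

**Generalization.** Apart from [1], the closest work is [4]. It proves a population loss lower bound $\Omega(\eta^2\rho^2T)$ for SAM on smooth convex realizable problems, with a nearly matching upper bound. Its hard losses attain the value zero, which (5.1) rules out. Theorem 3.2 shows that this lower bound fails under self-boundedness, and Theorem 3.1 identifies what replaces it.

The instances of [4] have dimension exponential in $n$, and reducing the dimension is posed there as an open problem. Ours have nearly linear dimension, with realizability in the approximate sense of Section 2. From [4] we take the idea of steering the iterates through orthogonal blocks. Lemma 5.2 is a counterpart of its regret bound around a flat minimum.

**Dynamics.** Bartlett, Long and Bousquet [6] described the two-cycle of SAM and the drift that it induces. Moon, Si and Yun [7] used the multiplicative effect of bounded perturbations on the logistic loss to study the implicit bias of SAM.

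### 6.2 Generalization of Gradient Methods

**Algorithmic stability.** On-average model stability is due to Lei and Ying [8]. Schliserman and Koren [5] applied it to GD on convex, self-bounded, realizable losses, and Taheri and Thrampoulidis [3] extended the analysis to shallow networks. The instance of Theorem 3.1 lies in the class of [5], so it separates SAM from GD in that class too.

**Lower bounds in convex optimization.** Penalizing unseen examples along nearly orthogonal directions goes back to Feldman [9]. Recording the sample in the iterate is used in lower bounds for nonsmooth GD [10, 11], and Burla and Livni [12] link the sample to a codeword. GD is stable on our losses, so in our construction the amplification has to come from the normalized ascent step.

## 7 Conclusion

On the landscapes that underlie the analysis of [1], the worst-case price of the perturbation radius is $\exp(\Theta(g\sqrt{\rho/\lambda}))$. For wide tanh networks, realizability guarantees generalization up to radius $(1+o(1))\log n$ and no further.

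Several questions remain. The constants in the two exponents do not match. The instance of Theorem 3.1 has curvature of order one where the loss is small, so requiring $\|\nabla^2F\|\le F$ could change the answer. Part 1 of Theorem 4.1 needs polynomial width. Finally, the network example starts from an accurate initialization, so it does not determine the critical radius for data separable by the neural tangent kernel with bounded initial outputs.

## Appendix A Omitted Proofs for the Upper Bounds

*Proof of Lemma 5.1.* Let $\varphi(s)=F(w+s(w'-w))$ and $M=\max_{[0,1]}\varphi$. Then $\varphi''\ge-M/2$ on $[0,1]$, so $M\le\max\{\varphi(0),\varphi(1)\}+M/16$. In particular, $M\le\frac43(F(w)+F(w'))$. Taylor's formula gives $\varphi(1)\ge\varphi(0)+\varphi'(0)-M/4$, which implies (5.2).

Next, $\nabla F(w)-\nabla F(w')=\bar H(w-w')$, where $\bar H$ is the mean Hessian on the segment. Its eigenvalues lie in $[-\kappa M,2]$. Hence $\|I-\eta\bar H\|\le1+\eta\kappa M$, which gives (5.3). ∎

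*Proof of Lemma 5.2.* Put $G=\nabla F(\tilde w_t)$ and $w'=\bar w+\rho v_t+\theta G/\|G\|$, omitting the last term if $G=0$. Then $\|\tilde w_t-w'\|\le\|w_t-\bar w\|+\theta$. By (5.2) and (5.1),
$$\langle G,w_t-\bar w\rangle=\langle G,\tilde w_t-w'\rangle+\theta\|G\|\ge\tfrac23F(\tilde w_t)-\tfrac43e^{\rho+\theta}F(\bar w)+\theta\|G\|.$$
Now expand $\|w_t-\eta G-\bar w\|^2$ and use $\eta^2\|G\|^2\le\frac13\eta F(\tilde w_t)$. ∎

*Proof of Proposition 5.3.* Take $\theta=\lambda/2$. The last term in Lemma 5.2 is then at most $8g^2/(3T)$. The lemma applies whenever $\|w_t-\bar w\|\le2g$, because $2g+\theta\le4g$ and $2\kappa(4g)^2\le1$. Induction on $k\le T$ gives
$$\|w_{k+1}-\bar w\|^2+\eta\sum_{t\le k}F_S(\tilde w_t)+\eta\lambda\sum_{t\le k}\|\nabla F_S(\tilde w_t)\|\le\tfrac{11}3g^2 .$$
The argument does not require the same function at each step. ∎

*Proof of Proposition 5.4.* Put $\Delta_t=w_t-u_t$, $\tilde\Delta_t=\Delta_t+\rho v_t$ and $d_t=\nabla F_S(\tilde w_t)-\nabla F_S(u_t)$. Proposition 5.3 also covers GD, so
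$$\|\tilde\Delta_t\|\le2\sqrt{11/3}\,g+g/6\le4g.$$
Thus (5.3) gives $\|\tilde\Delta_t-\eta d_t\|\le(1+k_t)\|\tilde\Delta_t\|$, where $k_t=\frac43\eta\kappa(F_S(\tilde w_t)+F_S(u_t))$ and $\sum_tk_t\le\frac13$. Expanding the squares,
$$\begin{aligned}\|\Delta_{t+1}\|^2-\|\Delta_t\|^2&=\|\tilde\Delta_t-\eta d_t\|^2-\|\tilde\Delta_t\|^2+2\eta\rho\langle v_t,d_t\rangle\\&\le6k_t(\|\Delta_t\|^2+\rho^2)+2\eta\rho\|d_t\|.\end{aligned}$$
Proposition 5.3 gives $\eta\sum_t\|d_t\|\le8g^2/\lambda$. Also $\rho\le\lambda/2\le g^2/(18\lambda)$. Iterating the inequality yields
$$\|\Delta_T\|^2\le e^2\big(\rho^2+16\rho g^2/\lambda\big)\le121\rho g^2/\lambda.\qquad∎$$

*Proof of Lemma 5.5.* GD does not increase $F_S$, so Proposition 5.3 gives $F_S(u_T)\le4g^2/(\eta T)$.

Let $u_t^{(i)}$ be GD on $F_{S^{(i)}}$. Since $F_{S^{(i)}}\le F_S$, Proposition 5.3 applies to it with the same $\bar w$. By (5.3) for $F_{S^{(i)}}$,
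$$\|u_{t+1}-u_{t+1}^{(i)}\|\le(1+k_t^{(i)})\|u_t-u_t^{(i)}\|+\frac\eta nF(u_t;z_i),$$
where $k_t^{(i)}=\frac43\eta\kappa\big(F_{S^{(i)}}(u_t)+F_{S^{(i)}}(u_t^{(i)})\big)$ has sum at most $\frac13$ over $t$. Hence $\frac1n\sum_i\|u_T-u_T^{(i)}\|\le4e^{1/3}g^2/n$. The losses are $1$-Lipschitz and $u_T^{(i)}$ is independent of $z_i$. The expected gap is therefore at most twice this quantity, which is less than $12g^2/n$. ∎

*Proof of Proposition 3.4.* Inequality (5.2) with $w=w_t$ and $w'=\tilde w_t$ gives $F(w_t;z_{i_t})\le2F(\tilde w_t;z_{i_t})$. By Proposition 5.3, $\sum_tF(w_t;z_{i_t})\le8g^2/\eta$.

Given $i_1,\dots,i_{t-1}$, the index $i_t$ is new with probability at least $\frac12$, and in that case $z_{i_t}$ is independent of $w_t$. Therefore $\mathbb EF(w_t;z_{i_t})\ge\frac12\mathbb EF_{\mathcal D}(w_t)$. Summing over $t$ proves the claim. ∎

## Appendix B Proof of Theorem 3.1

### B.1 Construction

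**Parameters.** Put
$$E=\frac{g^2}{\eta T},\quad a=\frac E{144\lambda},\quad\beta=\frac{6\lambda}g,\quad\zeta=\frac\beta{\sqrt n},\quad\alpha=\sqrt{\frac\rho{4a(\eta T+1)}},\quad L=\alpha a(\eta T+1),$$
and $K=1+\lceil\log_2(n^2/\zeta)\rceil$. The hypotheses give $\eta T\ge6$, $T\ge8(K+1)$ and
$$a\le\frac{\min\{1,\rho\}}{288},\quad\alpha,\zeta\le\beta\le\eta,\quad4a\beta^2\eta T=\lambda,\quad\alpha L=\frac\rho4,\quad L\ge\frac g{24}\sqrt{\rho/\lambda}. \tag{B.1}$$

**Samples and codewords.** Let $\mathcal D$ be uniform on $[2n]$. Let $\mathcal P\subset\mathbb R^{2n}$ be the set of empirical distributions of $n$ examples, so that $|\mathcal P|\le8^n$. Each $p\in\mathcal P$ has $n^{-1/2}\le\|p\|\le1$. Write $\bar p=p/\|p\|$.

For $p\ne p'$, the vectors $np$ and $np'$ are nonparallel integer vectors of norm at most $n$. Their Gram determinant is at least one, so
$$1-\langle\bar p,\bar p'\rangle\ge\tfrac12\big(1-\langle\bar p,\bar p'\rangle^2\big)\ge\frac1{2n^4}. \tag{B.2}$$

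Choose entrywise nonnegative unit vectors $c_p\in\mathbb R^{1120n}$ with $\langle c_p,c_{p'}\rangle\le\frac14$ for $p\ne p'$. To obtain them, take normalized one-hot encodings of independent uniform words in $[8]^{140n}$. By Hoeffding's inequality, two words agree in more than a quarter of their positions with probability at most $e^{-140n/32}<64^{-n}$. A union bound over pairs shows that a suitable choice exists.

**Stages.** The stages are $k=0,\dots,K+1$. The successor of $k$ is $k^+=k+1$ for $k\le K$, and $(K+1)^+=K$. Put $\sigma_0=0$ and $\sigma_k=\min\{1,2^{k-K}\}$ for $k\ge1$. In the $k$-th of $K+2$ orthogonal copies of $\mathbb R^{1+1120n}$, define the nonnegative unit vector
$$\theta_{k,p}=\Big(\sqrt{1-\sigma_k^2},\ \sigma_kc_p\Big).$$
The vector $\theta_{0,p}$ does not depend on $p$.

**Losses.** A parameter is $w=(s,s',q,r,h)$, where $s,s'\in\mathbb R$, $q\in\mathbb R^{2n}$, $h\in\mathbb R^{1120n}$, and $r$ lies in the sum of the $K+2$ blocks. The dimension is $O(n\log(ng))$. The initialization is $w_1=(0,0,0,\eta a\theta_{0,p},0)$. Define
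$$A_{k,p}(q,r,h)=\langle\theta_{k,p}-\theta_{k^+,p},r\rangle+\mathbf 1_{k=0}\,\zeta\langle\bar p,q\rangle-\mathbf 1_{k\ge K}\,\alpha\langle c_p,h\rangle,$$
$$H(w;z)=2\lambda-\beta s+\beta\langle e_z,q\rangle+\max\Big\{\tfrac14\|r\|,\ \max_{k,p}A_{k,p}(q+a\beta e_z,r,h)\Big\},$$
$$B(w;z)=f\Big(\log\frac1{a\lambda}+\beta s'+\frac L8-\frac12\max_{p:\,p_z=0}\langle c_p,h\rangle\Big).$$
Let $\ell(u)=u$ for $u\ge2$ and $\ell(u)=2e^{u/2-1}$ for $u\le2$. Finally, put
$$F^0(w;z)=\max\{a\ell(H(w;z)),B(w;z)\},\qquad F(w;z)=\min_{w'}\Big\{F^0(w';z)+\tfrac12\|w-w'\|^2\Big\}.$$

### B.2 Regularity and realizability

The function $H$ is convex, with Lipschitz constant at most $\sqrt{2+6\beta^2}\le2$. The function $\ell$ is convex, with $0<\ell'\le\min\{1,\ell/2\}$. The argument of $f$ in $B$ is concave and $1$-Lipschitz, and $0<-f'\le\min\{1,f\}$. It follows that $F^0$ is convex and positive, and that both $F^0$ and $\log F^0$ are $1$-Lipschitz.

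The Moreau envelope $F$ is convex and has a $1$-Lipschitz gradient, characterized by
$$\nabla F(w;z)=G\iff G\in\partial F^0(w-G;z). \tag{B.3}$$
For this $G$ we have $F^0(w-G;z)\le F(w;z)\le F^0(w;z)$. Consequently,
$$\|\nabla F\|\le\min\{1,F\},\qquad F^0/e\le F\le F^0. \tag{B.4}$$
Twice differentiability is arranged in Section B.4.

At $w_1$, the maximum in $H$ is at most $1$. Hence $F(w_1;z)\le3a\lambda=E/48$.

Given $\mu\ge0$, increase both $s$ and $s'$ by $\frac g{2\sqrt2}(1+\mu/\lambda)$. The new point is at distance $\frac g2(1+\mu/\lambda)$ from $w_1$ and has $\beta s=\beta s'\ge2(\lambda+\mu)$. For all $u$ we have $\ell(u)\le2e^{u/2-1}$ and $f(u)\le e^{-u}$. The loss at the new point is therefore at most $a\lambda e^{-\mu}=Ee^{-\mu}/144$. This proves part 1.

### B.3 The trajectory

Fix a training set with empirical distribution $p$. Let $k_1=0$ and $k_{t+1}=k_t^+$. We prove by induction that, for $t\le T$,
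$$\begin{gathered}s_t=\eta a\beta(t-1),\qquad s_t'=0,\qquad q_t=-\eta a\big(\beta(t-1)p+\mathbf 1_{t\ge2}\,\zeta\bar p\big),\\ r_t=\eta a\,\theta_{k_t,p},\qquad h_t=\eta a\alpha\,(t-K-1)_+\,c_p.\end{gathered} \tag{B.5}$$
This holds at $t=1$. Assume it at time $t$, and write $k=k_t$. We show that for each training example $z$, the gradients of $F(\cdot;z)$ at $w_t$ and at $\tilde w_t$ are, respectively,
$$G=a\big(-\beta,\ 0,\ \beta e_z,\ \eta\theta_{k,p},\ 0\big),$$
$$\tilde G=a\big(-\beta,\ 0,\ \beta e_z+\mathbf 1_{k=0}\,\zeta\bar p,\ \theta_{k,p}-\theta_{k^+,p},\ -\mathbf 1_{k\ge K}\,\alpha c_p\big).$$
Averaging $\tilde G$ over the sample then gives (B.5) at time $t+1$. By (B.3), it suffices to check subgradients of $F^0$ at $w_t-G$ and at $\tilde w_t-\tilde G$.

**Step 1: a region where $F^0=aH$.** Suppose a point satisfies
$$s\le a\beta(\eta T+1),\qquad s'=0,\qquad\langle e_z,q\rangle\ge-a\beta(\eta T+2),\qquad h\in[0,L]\,c_p. \tag{B.6}$$
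Then $H\ge2\lambda-4a\beta^2\eta T=\lambda\ge2$, so $\ell(H)=H$ and $\ell'(H)=1$.

Since $p_z>0$, every $p'$ with $p'_z=0$ differs from $p$, and so $\langle c_{p'},h\rangle\le L/4$. Thus $B\le a\lambda\le aH$. At such a point, $a\,\partial H\subseteq\partial F^0$.

**Step 2: the gradient at $w_t$.** The point $w_t-G$ satisfies (B.6). There, the functions $A_{j,p'}$ are evaluated at $(q_t,0,h_t)$. They are all nonpositive, since $q_t\le0$ and $h_t\ge0$ entrywise. So $\frac14\|r\|$ attains the maximum in $H$. Because $\eta\le\frac14$, the vector $\eta\theta_{k,p}$ is a subgradient of $\frac14\|r\|$ at $r=0$. Hence $\nabla F(w_t;z)=G$.

Averaging over the sample gives
$$v_t=\nu^{-1}(-\beta,0,\beta p,\eta\theta_{k,p},0),\qquad\nu=\sqrt{\beta^2+\beta^2\|p\|^2+\eta^2}\le2\eta\le\tfrac12.$$
Put $R=\eta a+\rho\eta/\nu$, so that $R\ge\rho/2$.

**Step 3: the gradient at $\tilde w_t$.** The point $\tilde w_t-\tilde G$ also satisfies (B.6). There, the functions $A_{j,p'}$ are evaluated at
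$$\hat q=q_t+\frac{\rho\beta}\nu p-\mathbf 1_{k=0}\,a\zeta\bar p,\qquad\hat r=(R-a)\theta_{k,p}+a\theta_{k^+,p},\qquad\hat h=h_t+\mathbf 1_{k\ge K}\,a\alpha c_p.$$
We must show that $A_{k,p}$ attains the maximum in $H$.

If $k=0$, then $t=1$ and $\hat q=\tau\bar p$, with $\tau=\rho\beta\|p\|/\nu-a\zeta\ge\rho\zeta$. So for every $k$, (B.1) gives
$$A_{k,p}\ge R-2a-\alpha L\ge\tfrac25R\ge\rho/5.$$
In particular, $A_{k,p}\ge R/4\ge\frac14\|\hat r\|$.

For a different stage $j\ne k$ and any $p'$, orthogonality of the blocks and the signs of the entries give
$$A_{j,p'}\le a+\zeta\rho\le\rho/288+\rho/6<\rho/5.$$

For the same stage and $p'\ne p$, put $\Delta=1-\langle c_p,c_{p'}\rangle\in[0,1]$. Then $1-\langle\theta_{j,p},\theta_{j,p'}\rangle=\sigma_j^2\Delta$ for every $j$, and
$$A_{k,p}-A_{k,p'}=\begin{cases}\zeta\tau(1-\langle\bar p,\bar p'\rangle)-a\sigma_1^2\Delta,&k=0,\\(R-5a)\sigma_k^2\Delta,&1\le k<K,\\(R-2a-\alpha\|\hat h\|)\Delta,&k\ge K.\end{cases}$$
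The last two expressions are nonnegative by (B.1). By (B.2) and $\sigma_1\le\zeta/n^2$, the first is at least $(\rho/2-a)\zeta^2/n^4>0$.

Hence $\nabla F(\tilde w_t;z)=\tilde G$, which completes the induction.

### B.4 The losses at time $T$

The point $w_T$ satisfies (B.6), and $H(w_T;z)\le2\lambda+1$. So $F(w_T;z)\le3a\lambda=E/48$ for every training example. By (B.5),
$$\|h_T\|=L\,\frac{\eta(T-K-1)}{\eta T+1}\ge\frac34L.$$
At least half of all $z\in[2n]$ are absent from the sample. For these, $p$ takes part in the maximum in $B$, so $B(w_T;z)\ge\log(1+a\lambda e^{L/4})$. By (B.4) and (B.1),
$$F_{\mathcal D}(w_T)\ge\frac1{2e}\log\Big(1+\frac E{144}\exp\Big(\frac g{96}\sqrt{\rho/\lambda}\Big)\Big).$$

Finally, convolve each $F(\cdot;z)$ with a smooth probability density supported in a ball of radius $\epsilon$ around the origin. The result is smooth and convex, and it satisfies Assumption 1 with $\kappa=0$. Values change by a factor of at most $e^\epsilon$, and gradients change by at most $\epsilon$.

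There are finitely many training sets and steps, and $\nabla F_S(w_t)\ne0$ throughout. All trajectories therefore converge to (B.5) as $\epsilon\to0$. The bounds proved above have a constant factor to spare; in particular, $1/(2e)>1/6$. So the theorem holds for small $\epsilon$. ∎

## Appendix C Proof of Theorem 4.1

Constants in this appendix may depend on $\eta$, $\delta$ and $Q$.

### C.1 Below the threshold

Let $\bar w$ be the point in the hypothesis. Lemma 5.2 with $\theta=0$ and induction give
$$\|w_t-\bar w\|^2\le n^{1-\delta}+\tfrac83\eta e^\rho\le2n^{1-\delta}\qquad(t\le T).$$
The lemma applies at each step because $4\kappa n^{1-\delta}\le4n^{-\delta}\le1$. Hence $w_T$ lies in the ball of radius $W=3n^{(1-\delta)/2}$ around $w_1$.

On this ball, $\Phi$ is within $W^2/(2\sqrt m)$ of its linearization at $w_1$, whose features have norm at most one. For $1$-Lipschitz functions of such linear predictors, the expected supremum of population loss minus empirical loss is at most $2W/\sqrt n$ [13, Lemmas 26.2, 26.9 and 26.10]. The expected gap is therefore at most $2W/\sqrt n+W^2/\sqrt m=O(n^{-\delta/2})$. ∎

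### C.2 Above the threshold

**Reduction to one neuron.** Take $w^{(j)}=a_j\omega/\sqrt m$. The map $\omega\mapsto w$ is a linear isometry. Since $\tanh$ is odd, the gradient at any point of its image lies in its image. So SAM on $w$ is SAM on $\omega$ with the loss $\psi(\langle\omega,yx\rangle)$, where
$$\psi(u)=f\big(\sqrt m\tanh(u/\sqrt m)\big).$$
We call $\langle\omega,yx\rangle$ the margin. Since $m\ge\log^4n$, for $|u|\le4\log n$ we have
$$\psi(u)=f\big(u+O(1/\log n)\big),\qquad\psi'(u)=\big(1+O(\log^{-2}n)\big)\,f'\big(u+O(1/\log n)\big). \tag{C.1}$$

**Distribution.** Put
$$M=\log T+1,\qquad b=\frac{1+\delta/2}{1+\delta},\qquad\mu^2=\frac{1-b^2}2\ge\frac\delta8,\qquad\alpha^2=\frac{32(M+2)}{\delta\eta T}.$$
Independently draw uniform signs $y$ and $\xi$, a uniform index $k\in[n^4]$, and a type $\tau$ with probability $\pi_\tau$. Set $yx=(b_\tau\xi,\ d_\tau,\ \mu_\tau e_{\tau,k})$, using the following values.

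| $\tau$ | $\pi_\tau$ | $b_\tau$ | $d_\tau$ | $\mu_\tau$ |
|---|---|---|---|---|
| 1 | $1/2-\delta/16$ | $M/\rho$ | $0$ | $1/n$ |
| 2 | $1/2$ | $b$ | $\delta\alpha/4$ | $1/n$ |
| 3 | $\delta/16$ | $b$ | $-\alpha$ | $\mu$ |

For large $n$ we have $\|x\|\le1$ and $b_\tau\in[\frac12,1]$.

**Initialization.** Define
$$\Psi(r)=\frac\eta2\Big(\pi_1b_1|f'(-b_1r)|+(1-\pi_1)b\Big)-r.$$
The bracket lies in $[\frac38,1]$, so $\Psi$ has a fixed point $r^*\in[3\eta/32,\eta/4]$. On $[0,1]$, the derivative $\Psi'(r)=-1+\frac\eta2\pi_1b_1^2f''(-b_1r)$ lies in $[-1+c_0,0]$ for a constant $c_0>0$.

Write $\omega=(r,h,\chi)$. Start from $r=r^*$, $h=0$ and $\chi(\tau,k)=M/\mu_\tau$. Every margin then lies within $\frac1{24}$ of $M$, so (C.1) gives $F(w_1;z)\le1/T$. Adding $2$ to one coordinate of $\chi$ gives the reference point mentioned in Section 4.

**A typical sample.** By a union bound and Hoeffding's inequality, the following holds with probability $1-O(n^{-2})$. The indices $k$ in the sample are distinct, and each of the six groups $(\tau,\xi)$ has frequency within $n^{-1/3}$ of $\pi_\tau/2$.

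Fix such a sample. Put $\varsigma_t=(-1)^{t-1}$ and $\epsilon_n=\log^{-1/2}n$. We prove by induction that, for $t\le T$ and every training pair $(\tau,k)$,
$$\begin{gathered}|\varsigma_tr_t-r^*|\le\frac{r^*}2,\qquad\Big|\alpha h_t-(M+2)\frac{t-1}T\Big|\le\epsilon_n,\\\Big|\mu_\tau\chi_t(\tau,k)-M-\mathbf 1_{\tau=3}\frac{\eta\mu^2(t-1)}{2n}\Big|\le\epsilon_n.\end{gathered} \tag{C.2}$$

This holds at $t=1$. Assume it up to time $t$. All error terms below are uniform in $t$. A training margin equals $U_\tau+b_\tau\xi r_t+o(1)$, where
$$U_\tau=M+d_\tau h_t+\mathbf 1_{\tau=3}\frac{\eta\mu^2(t-1)}{2n}.$$
Thus $U_1=M$ and $-3\le U_\tau\le(1+\delta/4)\log n+O(1)$. In particular, (C.1) applies both before and after the perturbation.

**The ascent direction.** On $[-4,\infty)$, the derivative of $\log|f'|$ lies between $-1$ and a negative constant. Put $Z=\sum_\tau|f'(U_\tau)|$. Since $\varsigma_tr_t\ge r^*/2$, for some constant $c_1>0$,
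$$\varsigma_t\,\partial_rF_S=\sum_\tau\frac{\pi_\tau b_\tau}2\Big[(1+o(1))\big|f'(U_\tau-b_\tau|r_t|)\big|-(1+o(1))\big|f'(U_\tau+b_\tau|r_t|)\big|\Big]\ge c_1Z.$$
On the other hand, $\partial_hF_S=O(\alpha Z)$, and $\nabla_\chi F_S$ has $n$ nonzero entries of size $O(Z/n)$. Hence $v_t$ is within $O(\sqrt{\log n/n})$ of $(\varsigma_t,0,0)$. The perturbation adds $\rho\varsigma_tb_\tau\xi+o(1)$ to each margin.

**The descent step.** We have $\rho b_1=M$ and $\rho b=(1+\delta/2)\log n$. At the perturbed point, the training examples fall into three cases.

- If $\xi=\varsigma_t$, the margin is at least $\log n-O(1)$, so $\psi'=O(1/n)$.
- If $\xi=-\varsigma_t$ and $\tau=1$, the margin is $-b_1|r_t|+o(1)$.
- If $\xi=-\varsigma_t$ and $\tau\ne1$, the margin is at most $-\frac\delta4\log n+O(1)$, so $\psi'=-1+O(\log^{-2}n)$.

Summing over the sample gives $\varsigma_{t+1}r_{t+1}=\Psi(|r_t|)+o(1)$. This is within $(1-c_0)r^*/2+o(1)\le r^*/2$ of $r^*$.

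Since $\pi_2d_2+\pi_3d_3=\delta\alpha/16$, we also get
$$\alpha(h_{t+1}-h_t)=\frac{M+2}T\big(1+O(\log^{-2}n)\big).$$
The accumulated error in $\alpha h$ is $O(1/\log n)$.

For a training example of type 3, the quantity $\mu\chi(3,k)$ increases by $\frac{\eta\mu^2}n(1+O(\log^{-2}n))$ on every other step, and by $O(n^{-2})$ on the remaining steps. The accumulated error is $O(\log^{-2}n)$. For types 1 and 2, the total change in $\mu_\tau\chi(\tau,k)$ is $O(n^{-2})$. All these errors are below $\epsilon_n$ for large $n$, so (C.2) holds at time $t+1$.

**The gap.** At time $T$, the training examples of types 1 and 2 have margin at least $\log n$. An example of type 3 with an unseen index has margin
$$-2+b\xi r_T+o(1),\qquad\text{where }|r_T|\le\tfrac1{16}.$$
Such examples have total mass $\pi_3-o(1)$, split evenly between the two signs of $\xi$. A training example of type 3 has the same margin plus $\eta\mu^2Q/2$. Since $f$ is decreasing and $|f'|\ge\frac12$ on the negative axis,
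$$F_{\mathcal D}(w_T)-F_S(w_T)\ge\frac{\pi_3\eta\mu^2}4-o(1)\ge\frac{\eta\delta^2}{512}-o(1).$$

On an atypical sample, $F_S(w_T)\le1/T+\eta T$, because the loss is $1$-Lipschitz and each step has length at most $\eta$. Atypical samples therefore lower the expected gap by $O(1/n)$. This proves the bound $\eta\delta^2/600$.

If $Q\ge48/(\eta\delta)$, then $\eta\mu^2Q/2\ge3$. On a typical sample all training margins are then positive, while every type 3 example with an unseen index is misclassified. The test error is at least $\delta/16-o(1)\ge\delta/17$. ∎
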